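# Optimal Last-Iterate Rates for Gradient-Response Schemes in Stochastic Nonconvex Games without Minty Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of quasi-Nash equilibria (QNE) of stochastic nonconvex $N$-player games. Under a quadratic growth property that forces the Minty inequality, Xiao and Shanbhag obtained a mean-square rate of $\mathcal O(1/k)$ for synchronous gradient response, and a rate slower than $k^{-1/2}$ for its asynchronous version. We weaken this property by measuring growth relative to an unknown contraction that fixes an equilibrium. The weaker property covers games that have no Minty solution and in which gradient response fails for all stepsizes. First, we give a single-step scheme whose last iterate converges almost surely to a QNE, with mean-square distance $\mathcal O(1/k)$ to the solution set, under both synchronous and asynchronous play. No Lipschitz continuity is needed. Both earlier schemes are special cases, so the asynchronous one also attains $\mathcal O(1/k)$ once its stepsizes are scaled. Second, we prove a lower bound for variational inequalities showing that, for affine contractions, the rate and its linear dependence on the dimension are optimal up to logarithmic factors in the dimension.

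## 1. Introduction

Consider a game in which player $i\in[N]$, given the rival strategies $x_{-i}$, solves
$$
\min_{x_i\in X_i}\ f_i(x_i,x_{-i})\triangleq\mathbb E\big[\tilde f_i(x_i,x_{-i},\boldsymbol\xi)\big].
$$
Each $f_i$ is smooth but possibly nonconvex in $x_i$. Put $X\triangleq\prod_iX_i\subseteq\mathbb R^n$ and $F\triangleq(\nabla_{x_i}f_i)_{i=1}^N$. A quasi-Nash equilibrium (QNE) [12] is a profile at which every player is first-order stationary. We write $X^*$ for the set of QNE.

**Related work.** Xiao and Shanbhag [20] analyze stochastic synchronous and asynchronous gradient response (**SSGR** and **SAGR**) for bounded $F$ under the quadratic growth property
$$
F(x)^\top(x-x^*)\ge\alpha\,\mathrm{dist}^2(x,X^*),\qquad\forall x\in X,\ \forall x^*\in X^*.\tag{QG}
$$
Their Theorems 3.5 and 4.5 give $\mathrm{dist}(x^k,X^*)\to0$ a.s., with the rates in Table 1. They ask for last-iterate guarantees beyond Minty-type conditions, but (QG) itself implies the Minty inequality $F(x)^\top(x-x^*)\ge0$.

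Vankov, Nedić and Sankar [17, 18] obtain $\mathcal O(1/k)$ for certain unbounded maps, again under (QG). Hsieh et al. [9] treat unconstrained Lipschitz problems under the Minty inequality and an error bound. Work on the weak Minty condition [1, 6, 14] bounds a residual, needs a Lipschitz map, and limits the violation in terms of the inverse Lipschitz constant.

Our scheme builds on an idea of Gordon, Greenwald and Marks [7]: learn a self-map of $X$ and play its fixed point. Zhang et al. [21] apply it, with projected gradient steps on affine maps, to compute *distributions* that solve a variational inequality in expectation. Under the affine case of our condition, their regret bound yields $\mathcal O(k^{-1/2})$ for the time average of the squared distance. (They also give a faster centralized ellipsoid method for exact evaluations of $F$.)

> **Questions.** (i) Can a single-step scheme retain the last-iterate rate $\mathcal O(1/k)$ when $F$ has no Minty solution and is not Lipschitz? (ii) Can it do so asynchronously? (iii) What does dropping the Minty inequality cost?

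Theorem 3.4 answers (i) and (ii) affirmatively. Theorem 4.1 answers (iii) for affine contractions.

| scheme | condition | implies Minty | needs Lipschitz $F$ | async. | rate for $\mathbb E[\mathrm{dist}^2]$ |
|---|---|---|---|---|---|
| SSGR [20], Popov [17] | QG | yes | no | no | $k^{-1}$ |
| SAGR [20] | QG | yes | no | yes | $\widetilde{\mathcal O}(k^{-\min\{2\alpha,1/2-\tilde d\}})$, $\tilde d>0$ |
| DSEG [9] | Minty and error bound | yes | yes | no | $k^{-1/3}$ ($k^{-1}$ for affine $F$) |
| **Theorem 3.4** | **RQG** | **no** | **no** | **yes** | $k^{-1}$ |

*Table 1. Last-iterate guarantees. RQG is defined in section 2.2 and is implied by QG.*

**Outline.** Section 2 introduces the growth property. Section 3 presents and analyzes the scheme, and section 4 proves the lower bound. Examples appear in section 5 and closing comments in section 6.

**Notation.** We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm, and set $d(x)\triangleq\mathrm{dist}(x,X^*)$. The letter $C$ denotes an absolute constant that may change from line to line.

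## 2. Preliminaries

*Assumption A.* Each $X_i\subseteq\mathbb R^{n_i}$ is closed and convex, $F$ is Borel measurable, and $X^*$ is nonempty and closed. $\Box$

### 2.1. QNE and response rules

The set $X^*$ is the solution set of $\mathrm{VI}(X,F)$, that is, the set of $x^*\in X$ with $F(x^*)^\top(x-x^*)\ge0$ for all $x\in X$. We use only this description, so our results apply to any such variational inequality.

In our scheme each player maintains a map from the joint profile to her own strategy set. To specify these maps, fix:

- a 1-Lipschitz feature map $z$ from $X$ to a Euclidean space of any finite dimension;
- a number $q\in[0,1)$;
- norms $|\cdot|_i$ on $\mathbb R^{n_i}$ and $\omega\ge1$ such that $|v|\triangleq\max_i|v_i|_i$ satisfies $|v|\le\|v\|\le\omega|v|$.

Euclidean block norms give $\omega=\sqrt N$.

**Definition 2.1 (Rule family).** A rule family is a product $\mathcal R=\prod_i\mathcal R_i$, where $\mathcal R_i$ is a closed convex set of pairs $(\beta_i,W_i)$ that contains $X_i\times\{0\}$. For each pair, the map $\phi_i(x)=\beta_i+W_iz(x)$ must satisfy
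$$
\phi_i(X)\subseteq X_i,\qquad|\phi_i(x)-\phi_i(x')|_i\le q\,|x-x'|\quad\forall x,x'\in X.
$$

We identify a rule $\phi=(\phi_i)_{i}$ with its parameters and write $W$ for the stacked matrix. Every rule is a contraction of $X$, so it has a unique fixed point.

The *constant rules* correspond to $z=0$, $q=0$ and $\mathcal R_i=X_i\times\{0\}$. The *affine rules* correspond to $z(x)=x$, with $\mathcal R_i$ containing all admissible pairs. On $[-1,1]^N$, these are the pairs with $|\beta_i|+\|W_i\|_1\le1$ and $\|W_i\|_1\le q$.

### 2.2. A weaker growth property

**Definition 2.2 (Rule-based quadratic growth).** Property (RQG) holds with $\alpha>0$ and $B\ge0$ if every $x^*\in X^*$ is the fixed point of some $\phi^*\in\mathcal R$ with $\|W^*\|_F\le B$ and
$$
F(x)^\top\big(x-\phi^*(x)\big)\ge\alpha\,d(x)^2,\qquad\forall x\in X.\tag{RQG}
$$

The players know neither $\phi^*$ nor $B$. The case $B=0$ is exactly (QG), so (QG) implies (RQG) for every rule family. Section 5 shows that the converse fails.

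The following constants depend on the rule family and on a number $p\in(0,1]$, which will be the smallest activation probability:
$$
\Lambda\triangleq1+\omega q,\qquad s\triangleq\frac{3\log(2N/p)}{1-q},\qquad\delta\triangleq\frac p{2s},\qquad K\triangleq\frac\omega\delta,\qquad\kappa\triangleq\frac{\log(2N/p)}p .
$$
Since $s\ge2/(1-q)$, we have $\omega/(1-q)\le K/4$ and $K\ge\max\{4,1/p,\kappa\}$. If a rule $\phi^*$ fixes $x^*$, then
$$
\|x-\phi^*(x)\|\le\|x-x^*\|+\omega|\phi^*(x^*)-\phi^*(x)|\le\Lambda\|x-x^*\|.\tag{2.1}
$$

## 3. A rule-based gradient-response scheme

At iteration $k$, a random set $S_k$ of players is active, and each active player observes her block of a gradient estimate $g^k$. The players also share a restart coin, for instance through a common seed. Let $\mathcal F_k$ be the history before iteration $k$.

*Assumption B.* (B1) The sets $S_k$ are identically distributed, with $p_i\triangleq\mathbb P[i\in S_k]$ and $p\triangleq\min_ip_i>0$. (B2) The set $S_k$, the $k$th coin, and the pair $(\mathcal F_k,g^k)$ are mutually independent. (B3) $\mathbb E[g^k\mid\mathcal F_k]=F(x^k)$ and $\mathbb E[\|g^k\|^2\mid\mathcal F_k]\le M^2$. $\Box$

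Condition (B3) follows from the bounds on $F$ and on the noise in [20], with $M^2=M_F^2+M_w^2$.

> **Algorithm 1. Stochastic Rule-Based GR (SRGR) Scheme**
>
> Choose $x^0\in X$ and $a,\eta>0$. For $k=0,1,\dots$:
>
> **Restart.** With probability $\pi_k\triangleq8/(k+8)$, set the anchor $c\leftarrow x^k$ and replace each $\phi_i$ by the constant rule $(x_i^k,0)$.
>
> **Rule update.** Let $\Gamma_i^k$ count the activations of player $i$ before iteration $k$, and let $\gamma_i^k\triangleq a/(\Gamma_i^k+1)$. Each $i\in S_k$ replaces $\phi_i$ by
> $$\operatorname*{argmin}_{\phi_i'\in\mathcal R_i}\Big\{(g_i^k)^\top\phi_i'(x^k)+\frac{\|\phi_i'(c)-\phi_i(c)\|^2}{2\gamma_i^k}+\frac{\|W_i'-W_i\|_F^2}{2\eta}\Big\}.$$
>
> **Strategy update.** Each $i\in S_k$ plays $x_i^{k+1}\triangleq\phi_i(x^k)$ with her new rule. The other players keep their strategies.

Since $\pi_0=1$, the first restart initializes $c$ and $\phi$. An active player uses $z(x^k)$, one sample of her own gradient, and one projection. No fixed point is computed.

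For constant rules, restarts do not affect play, and the update is $x_i^{k+1}=\Pi_{X_i}[x_i^k-\gamma_i^kg_i^k]$. This is **SSGR** when $S_k=[N]$. When $S_k$ is a singleton, it is **SAGR** with its local-clock stepsizes multiplied by $a$.

Throughout this section, Assumptions A and B and (RQG) hold, and
$$
a\ge\frac{10\Lambda^2}\alpha,\qquad\eta=\frac1{72K^4aM^2}.\tag{3.1}
$$
Since $\|F(x^k)\|\le M$, applying (RQG) and (2.1) with a solution nearest to $x^k$ gives $d(x^k)\le\Lambda M/\alpha$. Hence
$$
d(x^k)\le aM\qquad\text{and}\qquad2\alpha\,d(x^k)^2\le aM^2.\tag{3.2}
$$

### 3.1. SRGR recursions

We replace the maximum norm by a nearby $\ell_s$ norm, as is done for contractive stochastic approximation in [4]:
$$
\nu(v)\triangleq\Big(\sum_i|v_i|_i^s/p_i\Big)^{1/s}.
$$
Since $(N/p)^{1/s}\le2$, we have $|v|\le\nu(v)\le2|v|$.

**Lemma 3.1.** Fix $v$. Let $v^+$ be a random vector with $v_i^+=v_i$ for $i\notin S_k$ and $|v_i^+|_i\le q|v|$ for $i\in S_k$. Then $\mathbb E[\nu(v^+)^2]\le(1-\delta)^2\nu(v)^2$.

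*Proof.* We have $Nq^s\le N\exp(-(1-q)s)\le1/2$. Therefore
$$
\mathbb E[\nu(v^+)^s]\le\nu(v)^s-\sum_i|v_i|_i^s+Nq^s|v|^s\le\nu(v)^s-\tfrac12\sum_i|v_i|_i^s\le(1-\tfrac p2)\,\nu(v)^s.
$$
The claim follows from Jensen's inequality, since $s\ge2$ and $(1-p/2)^{1/s}\le1-\delta$. $\Box$

To each anchor $c$, attach a rule $\phi^*$ from Definition 2.2 whose fixed point is a solution nearest to $c$. The admissible choices form a correspondence with closed graph, so the choice can be made measurably [16, Chapter 14].

Given the current profile $x$, anchor $c$ and rule $\phi$, let $y$ be the fixed point of $\phi$, and define
$$
e\triangleq\|\phi(c)-\phi^*(c)\|,\quad\ell\triangleq\Lambda d(c),\quad h\triangleq\|\phi(c)-c\|,\quad u\triangleq\nu(x-c),\quad r\triangleq\nu(x-y),
$$
$$
V\triangleq\sum_i\frac1{p_i}\Big[\frac{\Gamma_i^k}a\|\phi_i(c)-\phi_i^*(c)\|^2+\frac1\eta\|W_i-W_i^*\|_F^2\Big].
$$
From (2.1) and $|y-c|\le q|y-c|+h$, we obtain
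$$
h\le e+\ell,\qquad\|y-c\|\le Kh/4,\qquad\|x-c\|\le\omega u,\qquad\|x-\phi(x)\|\le2\omega r.\tag{3.3}
$$

In the next two lemmas, these quantities are evaluated just after the restart decision of iteration $k$. A superscript $+$ marks their values at the end of that iteration. We write $\mathbb E_k$ for expectation given $\mathcal F_k$ and the coin, and set $\bar\gamma\triangleq\max_i\gamma_i^k\le a$.

**Lemma 3.2 (SRGR recursions).** For every $k\ge0$:

(i) $\mathbb E_k[V^+]\le V+e^2/a-2\alpha\,d(x)^2+4\omega Mr+M^2(\bar\gamma+\eta\omega^2u^2)$;

(ii) $\mathbb E_k[r^+]\le(1-\delta)r+\frac{KM}4\big(2\bar\gamma+\eta\omega^2u^2+\eta K^2h^2/16\big)$;

(iii) $\mathbb E_k[(u^+)^2]\le(1-\frac\delta2)u^2+\frac8\delta\big(h^2+aM^2\bar\gamma\big)$.

*Proof.* We drop the index $k$. Put $b_i=\phi_i(c)$ and $\zeta(w)=z(w)-z(c)$, so that $\phi_i(w)=b_i+W_i\zeta(w)$ and $\|\zeta(w)\|\le\|w-c\|$. In the coordinates $(b_i,W_i)$, the set $\mathcal R_i$ is still closed and convex. The rule update projects $(b_i-\gamma_ig_i,\ W_i-\eta g_i\zeta(x)^\top)$ onto it in the Hilbert norm given by
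$$
\|(b_i,W_i)\|_{(i)}^2\triangleq\|b_i\|^2/\gamma_i+\|W_i\|_F^2/\eta .
$$

(i) For $i\in S$, nonexpansiveness of the projection gives
$$
\|\phi_i^+-\phi_i^*\|_{(i)}^2\le\|\phi_i-\phi_i^*\|_{(i)}^2-2g_i^\top(\phi_i(x)-\phi_i^*(x))+\|g_i\|^2(\gamma_i+\eta\|\zeta(x)\|^2).
$$
The left side is the $i$th bracket of $V^+$. The first term on the right is the $i$th bracket of $V$ plus $\|\phi_i(c)-\phi_i^*(c)\|^2/a$. The brackets of inactive players do not change. Since $S$ and $g$ are independent,
$$
\mathbb E_k[V^+]\le V+e^2/a-2F(x)^\top(\phi(x)-\phi^*(x))+M^2(\bar\gamma+\eta\|\zeta(x)\|^2).\tag{3.4}
$$
By (RQG), $F(x)^\top(\phi(x)-\phi^*(x))\ge\alpha d(x)^2-M\|x-\phi(x)\|$. Now (i) follows from (3.3).

(ii) Let $\Delta=\phi^+-\phi$. Nonexpansiveness also gives $\|\Delta_i\|_{(i)}^2\le\|g_i\|^2(\gamma_i+\eta\|\zeta(x)\|^2)$. By the Cauchy–Schwarz inequality,
$$
\|\Delta(w)\|^2\le\|g\|^2(\bar\gamma+\eta\omega^2u^2)(\bar\gamma+\eta\|w-c\|^2),\qquad\forall w\in X.\tag{3.5}
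$$
Decompose
$$
x^+-y^+=[x^+-\phi^+(y)]+[\phi^+(y)-\phi^+(y^+)].
$$
The $i$th block of the first bracket is $\phi_i^+(x)-\phi_i^+(y)$ if $i\in S$, and $x_i-y_i$ otherwise. Lemma 3.1 therefore applies to it with $v=x-y$.

Since $|y^+-y|\le q|y^+-y|+\|\Delta(y)\|$, the second bracket has $\nu$-norm at most $\frac{2q}{1-q}\|\Delta(y)\|\le\frac K2\|\Delta(y)\|$. Thus
$$
\mathbb E_k[r^+]\le(1-\delta)r+\tfrac K2\,\mathbb E_k\|\Delta(y)\|.
$$
Claim (ii) follows from (3.5) with $w=y$, the arithmetic–geometric mean inequality, and (3.3).

(iii) For $i\in S$, write $x_i^+-c_i=[\phi_i^+(x)-\phi_i^+(c)]+[\phi_i^+(c)-c_i]$. This gives $u^+\le\nu(v^+)+2(h+\|\Delta(c)\|)$, where $v^+$ is as in Lemma 3.1 with $v=x-c$. Using $(t_1+t_2)^2\le t_1^2/(1-\delta)+t_2^2/\delta$ and (3.5) with $w=c$,
$$
\mathbb E_k[(u^+)^2]\le(1-\delta)u^2+\tfrac8\delta\big(h^2+M^2\bar\gamma^2+M^2\bar\gamma\eta\omega^2u^2\big).
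$$
Finally, $\bar\gamma\le a$ and $8aM^2\eta\omega^2/\delta=\delta/(9K^2)\le\delta/2$. $\Box$

We combine the three recursions through the potential
$$
H\triangleq V+4KMr+\frac{\delta u^2}{18a}+\frac{k\ell^2}{2a},
$$
where $H^+$ uses $k+1$ in place of $k$. For $k\ge1$, let $G_k$ be the event that $p_ik/2\le\Gamma_i^k\le2p_ik$ for all $i$, and let $G_0\triangleq\emptyset$. On $G_k$,
$$
H\ge\frac{k(e^2+\ell^2)}{2a}\qquad\text{and}\qquad\bar\gamma\le\frac{2a}{pk}.\tag{3.6}
$$

**Lemma 3.3.** Let $A\triangleq(K^2aM^2+B^2/\eta)/p$. On $G_k$ the following hold.

(i) $\mathbb E_k[H^+]\le(1+4/k)H-2\alpha\,d(x)^2+6A/k$.

(ii) If iteration $k$ restarts, then $H\le k\alpha\,d(x)^2/4+A$.

*Proof.* (i) Add the inequalities of Lemma 3.2 with weights $1$, $4KM$ and $\delta/(18a)$. In the resulting bound on $\mathbb E_k[H^+]-H$:

- the coefficient of $r$ is $4\omega M-4KM\delta=0$;
- the coefficient of $u^2$ is $(1+K^2)\eta M^2\omega^2-\delta^2/(36a)\le0$;
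- the coefficient of $h^2$ is $(\frac1{1152}+\frac49)/a\le1/(2a)$;
- the coefficient of $\bar\gamma$ is $(1+2K^2+\frac49)M^2\le3K^2M^2$.

The last term of $H$ increases by $\ell^2/(2a)$, and $h^2\le2e^2+2\ell^2$. Hence
$$
\mathbb E_k[H^+]\le H+2(e^2+\ell^2)/a-2\alpha\,d(x)^2+3K^2M^2\bar\gamma,
$$
and (3.6) gives the claim.

(ii) After a restart, $x=c=y$, $W=0$, $r=u=h=0$, and $e\le\ell=\Lambda d(x)$. Therefore $H\le\frac{5k\Lambda^2}{2a}d(x)^2+\frac{B^2}{p\eta}$, and (3.1) applies. $\Box$

### 3.2. SRGR under RQG

The potential need not decrease between restarts. Its decrease in expectation comes from the restarts, whose expected cost is covered by the term $-2\alpha d(x)^2$. Random refreshing of an anchor is borrowed from loopless variance reduction [11].

**Theorem 3.4 (SRGR under RQG).** Suppose Assumptions A and B and (RQG) hold, and let $a,\eta$ satisfy (3.1). Then the iterates of **SRGR** have the following properties.

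(i) Almost surely, $x^k$ converges to a point of $X^*$.

(ii) For every $k\ge1$,
$$
\mathbb E[\mathrm{dist}^2(x^k,X^*)]\le CK^8\,\frac{(1+B^2)\,a^2M^2}k .
$$

(iii) For constant rules, which include **SSGR** and **SAGR** under (QG) with $a\ge10/\alpha$,
$$
\mathbb E[\mathrm{dist}^2(x^k,X^*)]\le C\,\frac{\log(2N/p)}p\cdot\frac{a^2M^2}k,\qquad\forall k\ge1 .
$$

*Proof.* A subscript $k\ge1$ now denotes a value at the start of iteration $k$, before its coin is tossed. Let $J_k=1$ if $G_t$ holds for every $t$ from the last restart before iteration $k$ through $k-1$, and let $J_k=0$ otherwise. Put
$$
Z_k\triangleq J_kH_k,\qquad E_k\triangleq\{J_k=1\}\cap G_k .
$$
Note that $J_1=Z_1=0$.

*Step 1: the local clocks.* Let $\tau\ge0$ be the last time at which $G_t$ fails. Chernoff's bounds give $\mathbb P[G_t^c]\le2N\exp(-pt/8)$. Hence $\mathbb P[\tau\ge t]\le\min\{1,(32N/p)\exp(-pt/8)\}$, and summing over $t$ gives $\mathbb E[\tau+1]\le C\kappa$.

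If $\tau<k$ and a restart occurs at one of the times $\tau+1,\dots,k-1$, then $E_k$ holds. The coins are independent of $\tau$, and for $\tau<k$,
$$
\prod_{t=\tau+1}^{k-1}(1-\pi_t)\le\prod_{t=\tau+1}^{k-1}\frac t{t+1}=\frac{\tau+1}k .
$$
For $\tau\ge k$, the last fraction exceeds one. Therefore
$$
\mathbb P[E_k^c]\le\mathbb E[\tau+1]/k\le C\kappa/k.\tag{3.7}
$$

*Step 2: the potential is bounded in mean.* Outside $G_k$ we have $Z_{k+1}=0$. On $G_k$, the indicator $J_{k+1}$ equals $1$ after a restart and $J_k$ otherwise. Writing $d_k=d(x^k)$, Lemma 3.3 gives, on $G_k$,
$$
\begin{aligned}
\mathbb E[Z_{k+1}\mid\mathcal F_k]\le{}&(1-\pi_k)J_k\Big[(1+\tfrac4k)H_k-2\alpha d_k^2+\tfrac{6A}k\Big]\\
&+\pi_k\Big[(1+\tfrac4k)\big(\tfrac{k\alpha}4d_k^2+A\big)-2\alpha d_k^2+\tfrac{6A}k\Big].
\end{aligned}
$$
Here $(1-\pi_k)(1+\frac4k)=1-\frac4{k+8}$ and $\pi_k(1+\frac4k)\le\frac8k$. The terms in $d_k^2$ thus sum to at most $2\alpha d_k^2(1-J_k)$. By (3.2), both on and off $G_k$,
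$$
\mathbb E[Z_{k+1}\mid\mathcal F_k]\le\Big(1-\frac4{k+8}\Big)Z_k+\frac{14A}k+aM^2(1-J_k).\tag{3.8}
$$
By (3.7) and $aM^2\kappa\le A$, the last two terms have mean at most $CA/(k+8)$. Induction gives $\mathbb E[Z_k]\le CA$. Then (3.3) and (3.6) yield
$$
\mathbb E\big[\mathbf 1_{E_k}(e_k^2+\ell_k^2+h_k^2)\big]\le CaA/k.\tag{3.9}
$$

*Step 3: proof of (ii).* Let $\mu_k\triangleq\mathbb E[J_ku_k^2]$, so $\mu_1=0$. If $J_{k+1}=1$, then $G_k$ holds, and either $J_k=1$ or a restart has set $u=h=0$. Lemma 3.2(iii), (3.6) and (3.9) therefore give
$$
\mu_{k+1}\le(1-\delta/2)\mu_k+\frac{CaA}{\delta k}.
$$
Unroll this recursion, and use $k/t\le j+2$ for $t=k-1-j\ge1$. We obtain
$$
\mu_k\le\frac{CaA}{\delta k}\sum_{j\ge0}(j+2)(1-\delta/2)^j\le\frac{CaA}{\delta^3k}.
$$
On $E_k$ we use $d_k\le\omega u_k+\ell_k$, and elsewhere we use $d_k\le aM$. This gives
$$
\mathbb E[d_k^2]\le2\omega^2\mu_k+\frac{CaA}k+\frac{Ca^2M^2\kappa}k\le\frac{CK^3aA}k .
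$$
Since $A\le72K^5(1+B^2)aM^2$, claim (ii) follows.

*Step 4: proof of (iii).* For constant rules we may take $B=0$, and $\zeta=0$ and $\phi(\cdot)\equiv x$ at all times. Inequality (3.4) then gives
$$
\mathbb E_k[V^+]\le V+e^2/a-2\alpha d(x)^2+M^2\bar\gamma .
$$
Consequently (3.6) and Lemma 3.3 hold with $H=V+k\ell^2/(2a)$ and $A=aM^2\kappa$. Steps 1 and 2 apply unchanged. Since $\phi^*(c)\in X^*$, we have $d_k\le e_k$, and (iii) follows from (3.2), (3.7) and (3.9).

*Step 5: proof of (i).* By (3.7) and (3.8),
$$
\mathbb E\big[Z_{k+1}/\sqrt{k+1}\mid\mathcal F_k\big]\le Z_k/\sqrt k+\varepsilon_k
$$
for adapted $\varepsilon_k\ge0$ with $\sum_k\mathbb E[\varepsilon_k]<\infty$. By the Robbins–Siegmund theorem [15], a nonnegative process with this property converges a.s. Hence $Z_k=\mathcal O(\sqrt k)$ a.s.

Almost surely $\tau$ is finite, and restarts occur infinitely often because $\sum_k\pi_k=\infty$. So $E_k$ holds for all large $k$, and (3.6) shows that $h_k$ and $\ell_k$ are $\mathcal O(k^{-1/4})$ a.s.

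Let $1\le\sigma<\sigma'$ be consecutive restart times. For $\sigma\le k<\sigma'$, the strategy update gives
$$
|x^{k+1}-x^\sigma|\le\max\big\{|x^k-x^\sigma|,\ q|x^k-x^\sigma|+h_{k+1}\big\}.
$$
By induction,
$$
\max_{\sigma\le k\le\sigma'}|x^k-x^\sigma|\le\frac{\sup_{t>\sigma}h_t}{1-q}=\mathcal O(\sigma^{-1/4}).
$$
The sum of $\sigma^{-1/4}$ over the positive restart times has mean $\sum_{k\ge1}\pi_kk^{-1/4}<\infty$. Thus $\{x^k\}$ is a.s. Cauchy. Its limit lies in $X^*$ because $\ell_k\to0$ and $X^*$ is closed. $\Box$

**Remark 3.5.** Part (iii) raises the exponent for **SAGR** to $1$, whereas the exponent in [20, Theorem 4.5] is below $1/2$ however large $\alpha$ is. It requires no knowledge of $M$ or of the $p_i$. For **SSGR**, all players can be treated as one block, which recovers the dimension-free rate of [20, Theorem 3.5(i)] up to absolute constants. Finally, the limit in (i) is a Nash equilibrium if the player problems are convex or the game has a pseudoconvex potential [20, section 4.2]. $\Box$

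## 4. A lower bound

Take one block with the Euclidean norm, affine rules, and $p=1$. Then $\Lambda\le2$, $K\le C/(1-q)$, and one may take $B=\sqrt n$. With $a=40/\alpha$, Theorem 3.4 gives
$$
\mathbb E[d(x^k)^2]\le\frac C{(1-q)^8}\cdot\frac{nM^2}{\alpha^2k}.
$$
The factor $n$ does not occur under (QG). We show that no algorithm can avoid it under (RQG).

The construction uses a binary tree, in the spirit of the swap-regret adversaries of [5, 13]. We hide it by thresholding and a random rotation, as in [19], and use a randomly erased oracle, as in [2]. The result concerns variational inequalities, and the hard map is not claimed to be a gradient.

**Theorem 4.1.** Let $n$ exceed a suitable absolute constant, and let $k\ge n$ and $\alpha,M>0$. There exist a ball $X\subset\mathbb R^n$ and $q$ with $(1-q)^{-1}\le C\log^2n$ for which the following holds. For every randomized algorithm that makes $k$ oracle calls in $X$ and returns $\hat x$, there are a continuous map $F$ and an unbiased oracle with second moment at most $M^2$ such that $X^*=\{x^*\}$, (RQG) holds for affine rules with constants $\alpha$ and $B=\sqrt n$, and
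$$
\mathbb E\|\hat x-x^*\|^2\ge\frac1{C\log^9n}\cdot\frac{nM^2}{\alpha^2k}.
$$

*Proof.* We work on the ball $X$ of radius $3$ about the origin and rescale at the end. Let $L$ be the largest integer with $C_02^LL^4\le n$, where $C_0$ is a large absolute constant, and put $m=2^L$. Then $2m\le n$, $L\le\log_2n$ and $m\ge n/(C\log^4n)$.

*Step 1: a matrix.* Label $2m-1$ coordinates by the nodes of a complete binary tree of depth $L$ with root $o$. Label one further coordinate by $\star$, and let $x^*$ be the coordinate vector $\mathbf e_\star$. Define a skew-symmetric matrix $D$ by
$$
D\mathbf e_\star=-\mathbf e_o,\qquad D\mathbf e_o=\mathbf e_\star,\qquad D\mathbf e_v=-t\,\mathbf e_{v'},\qquad D\mathbf e_{v'}=t\,\mathbf e_v
$$
whenever $v$ and $v'$ are left and right siblings at depth $t$. Let $D$ vanish on the remaining coordinates. Its operator norm is $L$. Put $P=I+D$.

Order the leaves from left to right, and let $w_j$ be the indicator vector of the path from the root to leaf $j$. For $i<j$, the two paths share $t$ nodes and separate at depth $t$, for some $t\ge1$. Then $w_j^\top w_i=t$ and $w_j^\top Dw_i=-t$, so $w_j^\top Pw_i=0$. Also $w_j^\top Px^*=-1$. The affine function $s_j(x)\triangleq w_j^\top P(x-x^*)$ therefore satisfies
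$$
s_j(x)=1\qquad\text{for all }x\in\mathrm{span}\{w_1,\dots,w_{j-1}\}.\tag{4.1}
$$

*Step 2: the map.* The $w_j$ are linearly independent and orthogonal to $x^*$. Choose an orthonormal basis $\mathbf u_1,\dots,\mathbf u_{2m}$ of the labeled coordinates such that $\mathbf u_{2m}=x^*$ and, for each $j\le m$, the vectors $\mathbf u_1,\dots,\mathbf u_j$ and $w_1,\dots,w_j$ have the same span. Define
$$
\theta\triangleq\frac1{4(L+1)^{3/2}\sqrt{2m}},\qquad\Theta(x)\triangleq\sum_{l=1}^{2m}\operatorname{sgn}(\mathbf u_l^\top x)\,\big(|\mathbf u_l^\top x|-\theta\big)_+\,\mathbf u_l .
$$
The vector $P^\top w_j$ is supported on the labeled coordinates and has norm at most $(L+1)^{3/2}$. Hence $|s_j(\Theta(x))-s_j(x)|\le1/4$.

For $1\le j\le m$, let $\chi_j(x)=\min\{1,(2s_j(\Theta(x))-1)_+\}$ and $\lambda_j=\chi_j\prod_{i<j}(1-\chi_i)$. Let $\lambda_0=\prod_{i\le m}(1-\chi_i)$. These weights are continuous, nonnegative, and sum to one. Set
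$$
F(x)\triangleq\lambda_0(x)(x-x^*)+\sum_{j=1}^m\lambda_j(x)\,w_j .
$$
Then $\|F\|\le4\sqrt L$ on $X$. For $j\ge1$, $\lambda_j(x)>0$ forces $s_j(x)\ge1/4$. In particular $F(x^*)=0$. Since $\|x-x^*\|\le4$,
$$
F(x)^\top P(x-x^*)\ge\lambda_0\|x-x^*\|^2+\tfrac14(1-\lambda_0)\ge\tfrac1{64}\|x-x^*\|^2.\tag{4.2}
$$

Let $\epsilon=1/(1+L^2)$ and $\phi^*(x)=x-\epsilon P(x-x^*)$. The linear part of $\phi^*$ has squared operator norm $(1-\epsilon)^2+\epsilon^2L^2=1-\epsilon$. We may thus take $q=1-\epsilon/2$ and $B=\sqrt n$. Moreover, $\|\phi^*(x)\|\le3q+\epsilon\sqrt2\le3$ on $X$, so $\phi^*$ is an affine rule.

Every solution $x$ satisfies $F(x)^\top(x-\phi^*(x))\le0$. Hence (4.2) shows that $X^*=\{x^*\}$ and that (RQG) holds with $\alpha_0=\epsilon/64$.

*Step 3: $m$ exact queries do not suffice.* Let $\Pi_j$ be the orthogonal projector onto the span of $\mathbf u_1,\dots,\mathbf u_j$. Suppose that $j\le m$ and $|\mathbf u_l^\top x|\le\theta$ for all $l\ge j$. Then $\Theta(x)=\Theta(\Pi_{j-1}x)$, and $\chi_j(x)=1$ by (4.1). Therefore
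$$
F(x)=F(\Pi_{j-1}x)\in\mathrm{span}\{\mathbf u_1,\dots,\mathbf u_j\}.\tag{4.3}
$$

Let $Q$ be a uniformly random orthogonal matrix, and let $F_Q(x)=QF(Q^\top x)$. This map has the properties of Step 2, with solution $Qx^*$. Take a deterministic algorithm that makes $m$ exact queries. We may assume that its output lies in $X$, and we regard the output as query $m+1$.

Consider an auxiliary run in which the $j$th query $\tilde x^j$ receives the answer $QF(\Pi_{j-1}Q^\top\tilde x^j)$. By (4.3) and induction, $\tilde x^j$ is a function of $Q\mathbf u_1,\dots,Q\mathbf u_{j-1}$. Given these vectors, each $Q\mathbf u_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n/2$.

A uniform unit vector in dimension $n'$ has a given coordinate above $t$ with probability at most $\exp(-n't^2/2)$ [3, Lemma 2.2]. A union bound yields
$$
\mathbb P\big[\,|(Q\mathbf u_l)^\top\tilde x^j|>\theta\text{ for some }j\le m+1,\ l\ge j\,\big]\le8m^2\exp(-n\theta^2/36).
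$$
The right side is at most $1/2$ when $C_0$ is large enough. Outside this event, (4.3) shows that the auxiliary run coincides with the run on $F_Q$. Taking $j=m+1$ and $l=2m$ then gives $\|\hat x-Qx^*\|\ge1-\theta\ge1/2$.

*Step 4: noise and scaling.* Let each oracle call independently return $F_Q(x)/\rho$ with probability $\rho=m/(2k)$, and zero otherwise. This oracle is unbiased, with second moment at most $M_0^2\triangleq32Lk/m$.

By Markov's inequality, at most $m$ of the $k$ calls succeed with probability at least $1/2$. Condition on such a pattern of successes and on the internal randomness of the algorithm. Both are independent of $Q$, so Step 3 applies. Hence $\mathbb E\|\hat x-Qx^*\|^2\ge1/16$ on average over $Q$, and so also for some fixed $Q$. On the other hand,
$$
\frac{M_0^2}{\alpha_0^2k}\le\frac{CL^5}m\le\frac{C\log^9n}n .
$$
This proves the theorem for $(\alpha_0,M_0)$.

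For general $(\alpha,M)$, use the map $x\mapsto(M/M_0)F_Q(x/R)$ on $RX$, where $R=M\alpha_0/(M_0\alpha)$. Both the squared error and the ratio $M^2/\alpha^2$ are multiplied by $R^2$. $\Box$

## 5. Applications

This section uses affine rules. In the first two examples, $X$ is a cube and $|\cdot|$ is the maximum norm.

### 5.1. A nonconvex-nonconcave minimax problem

Let $X=[-1,1]^2$, $Tx=(x_2,-x_1)$ and $0<\varepsilon<q<1$. For any continuous $w:\mathbb R^2\to[1,2]$, let
$$
F(x)=w(x)\,(Tx-\varepsilon x).
$$
Integrating $F_i$ in $x_i$ produces a game with this gradient map. For $w\equiv1$, it is the problem $\min_{x_1}\max_{x_2}\ x_1x_2-\frac\varepsilon2(x_1^2-x_2^2)$. For general $w$, the map $F$ need not be Lipschitz.

The rule $\phi^*(x)=-qTx$ satisfies
$$
F(x)^\top(x-\phi^*(x))=w(x)(q-\varepsilon)\|x\|^2 .
$$
Hence $X^*=\{0\}$, and Theorem 3.4 applies with $\alpha=q-\varepsilon$.

In contrast, $F(x)^\top x<0$ at *every* $x\ne0$, so the Minty inequality fails everywhere off the solution. It follows that $\|x-\gamma F(x)\|\ge\|x\|$ for all $\gamma\ge0$. Projection onto $X$ either fixes a point or sends it to the boundary. Thus **SSGR** with exact gradients satisfies $\|x^k\|\ge\min\{1,\|x^0\|\}$ for every stepsize sequence.

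### 5.2. Three-player matching pennies

In Jordan's game [10], let $x_i\in[-1,1]$ be the mean of the $\pm1$ action of player $i$. The costs are $-x_1x_2$, $-x_2x_3$ and $x_3x_1$. Thus $F(x)=(-x_2,-x_3,x_1)$, and
$$
F(x)^\top x=\tfrac12(x_1-x_2+x_3)^2-\tfrac12\|x\|^2 .
$$
The rule $\phi^*=-\frac34F$ gives $F(x)^\top(x-\phi^*(x))\ge\frac14\|x\|^2$. So the origin is the unique Nash equilibrium, it is not a Minty solution, and **SRGR** converges to it at rate $\mathcal O(1/k)$.

This is consistent with the impossibility theorem of Hart and Mas-Colell [8], which concerns dynamics whose only state is the strategy profile.

### 5.3. Arbitrary affine self-maps

For Lipschitz maps on compact sets with a unique solution, the contraction requirement can be dropped.

**Proposition 5.1.** Let each $X_i$ be compact and convex with nonempty interior. Let $x^*\in X^*$ satisfy $\|F(x)-F(x^*)\|\le L_F\|x-x^*\|$ on $X$. Suppose that an affine map $\psi:X\to X$ fixes $x^*$ and satisfies $F(x)^\top(x-\psi(x))\ge\alpha\|x-x^*\|^2$ on $X$. Then, for block norms depending only on $X$, (RQG) holds with constants $\alpha/2$ and $B=\omega\sqrt n$, and with $q=1-\frac\alpha{2(\alpha+L_F)}$.

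*Proof.* Every solution $x$ satisfies $F(x)^\top(x-\psi(x))\le0$, so $X^*=\{x^*\}$. Let $|\cdot|_i$ be the gauge of $X_i-X_i$, with all gauges scaled by a common factor so that $|v|\le\|v\|$. The linear part of $\psi$ maps $X-X$ into itself, so $\psi$ is nonexpansive for $|\cdot|$.

Hence $\phi^*=q\psi+(1-q)x^*$ is a rule fixing $x^*$, and its linear part has Euclidean operator norm at most $\omega$. Since $x^*$ is a solution, $F(x)^\top(x-x^*)\ge-L_F\|x-x^*\|^2$. Thus (RQG) holds with constant $q\alpha-(1-q)L_F=\alpha/2$. $\Box$

## 6. Concluding remarks

Taking gradient steps on response rules extends almost sure convergence and the last-iterate rate $\mathcal O(1/k)$ to games without Minty solutions, under both synchronous and asynchronous play. For affine rules the extension costs a factor of the dimension, which Theorem 4.1 shows to be necessary for variational inequalities up to logarithms.

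With nonconstant rules, the scheme needs a public coin, observation of the features of the joint profile, and bounds on $\alpha$, $M$ and $p$. We have retained the bounded second moments assumed in [20], and we do not claim that the dependence on $K$ is sharp.
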